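\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\ea{\varepsilon_a}
\def\uh{\widehat{u}}
\def\lh{\widehat{\ell}}
\def\Uh{\widehat{U}}
\def\Lh{\widehat{L}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\store}{store}

\title{A short proof of the backward error bound for\\ adaptive precision incomplete factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lister, Mary, and Scott recently bounded the backward error of threshold-based incomplete LU and Cholesky factorizations in which the magnitude of each factor entry determines its storage precision. Their proof builds on the classical multiplicative error analysis of inner products. We give a short proof that needs no auxiliary result. The errors committed at one position of the matrix are added up, their total is bounded in terms of itself, and the theorem follows by solving one linear inequality. The argument covers both triangular factors and every order of summation at once. It gives the same constants under the same hypotheses: the standard model of floating-point arithmetic holds, the factorization runs to completion, and the unit roundoff is small enough for the constant $\gamma$ in the bound to be defined.
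\end{abstract}

\noindent\textbf{Key words.} incomplete factorizations, adaptive precision, rounding error analysis, backward error, floating-point arithmetic

\smallskip
\noindent\textbf{AMS subject classifications.} 65F05, 65F08, 65F50, 65G50

\section{Introduction}

We are concerned with the accuracy of incomplete factorizations $A\approx\Lh\Uh$ of a sparse matrix $A\in\R^{n\times n}$, which serve as preconditioners for Krylov subspace methods~\cite{saad}. A threshold-based factorization saves memory by discarding small entries of the factors. Lister, Mary, and Scott~\cite{lms} save more by also storing each retained entry with only as many digits as a target accuracy $\ea$ requires. Their main theorem \cite[Theorem~2.1]{lms} bounds the resulting backward error by a term of order $\ea$ plus the usual rounding term of LU factorization.

The proof in \cite{lms} starts from the classical analysis of the expression $a-\sum_t \ell_tu_t$ \cite[Lemma~8.4 and Chap.~9]{higham}. That analysis attaches a factor $1+\delta$ to each operation, follows the factors through the order of evaluation, divides out those that multiply $a$, and bounds the resulting products and quotients by a further lemma \cite[Lemma~3.1]{higham}. The storage error is then substituted into the outcome, one triangle at a time. Scott and T\r{u}ma~\cite{sctu} use the same classical lemma for factorizations with a fixed sparsity pattern. Carson, Ma, and Shao~\cite{cms} also follow products of factors $1+\delta$, and obtain slightly smaller constants for complete LU factorization.

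In this article, we prove the theorem of \cite{lms} without forming any such product. We write all errors additively and make two observations. First, $a_{ij}$, the terms of $-(\Lh\Uh)_{ij}$, and the errors committed at position $(i,j)$ sum to zero. Any partial sum can therefore be written without $a_{ij}$, by passing to its complement if necessary. Second, a single number $M$, which includes the unknown errors, then bounds every partial sum. This gives a linear inequality for $M$, whose solution is exactly the required bound. No estimate has to be carried from one operation to the next, so the order of evaluation plays no role.

The tools are old. Writing the backward error of Gaussian elimination as a sum of local errors goes back to Wilkinson~\cite{wilk} and Reid~\cite{reid}, who bound these errors by the largest intermediate entry. For local errors in general summation, see \cite[sect.~4.2]{higham} and \cite{haip,laru}. The closest additive analysis that we know is that of Rump and Jeannerod~\cite{ruje}. They treat complete LU and Cholesky factorizations in any order of evaluation and remove the higher order terms from the constants, using properties of rounding to nearest that go beyond the standard model. Moving an error term to the left-hand side of its own bound is also a familiar device. For instance, Kulkarni, Demmel, and Grigori \cite[proof of Theorem~3.1]{kdg} use it to remove the right-hand side vector from a residual bound, at the price of a factor~$2$. Our contribution is a way of combining these tools that needs no lemma and loses nothing in the constants of~\cite{lms}.

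Section~\ref{sec:ilu} recalls the incomplete LU algorithm and gives the proof. Section~\ref{sec:ic} applies the same argument to the incomplete Cholesky bound \cite[Theorem~5.1]{lms}, and section~\ref{sec:concl} concludes.

Absolute values and inequalities between matrices are taken entrywise, and $J$ is the matrix of ones. For $c\zeta<1$ we write $\gamma_c=c\zeta/(1-c\zeta)$, so that $1+\gamma_c=1/(1-c\zeta)$.

\subsection{Arithmetic setting}\label{sec:model}

The setting is that of \cite{lms}. Computations use a precision with unit roundoff $\zeta\le1/2$ and obey the standard model, which excludes underflow and overflow: an operation ($+$, $-$, $\times$, $\div$, or square root) whose exact result on its operands is $x$ returns
\begin{equation}\label{eq:model}
x+\eta,\qquad |\eta|\le\zeta|x|.
\end{equation}
We call $\eta$ the \emph{error} of the operation. Changes of sign are exact, so we regard subtractions as additions of negated terms. Products that are zero are skipped.

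Storage uses precisions with unit roundoffs $\tau_1<\dots<\tau_p\le1$, and rounding to precision $\tau$ satisfies $|\fl_\tau(x)-x|\le\tau|x|$. Dropping an entry is the case $\tau=1$, with $\fl_1(x)=0$.

\section{Threshold-based incomplete LU factorization}\label{sec:ilu}

\subsection{Algorithm}

Given a value $x$ and a weight $w$, let $\store(x,w)=\fl_\tau(x)$, where $\tau$ is the largest of $\tau_1,\dots,\tau_p$ such that $\tau|xw|\le\ea$. If there is no such $\tau$, let $\store(x,w)=x$. In either case
\begin{equation}\label{eq:store}
|\store(x,w)\,w-xw|\le\ea.
\end{equation}
Algorithm~\ref{alg:ilu} is \cite[Algorithm~2.1]{lms} in this notation. The symbols $u_{kj}$ and $\ell_{ik}$ stand for computed values before storage, and hats mark stored values.

\begin{algorithm}[ht]
\caption{Adaptive precision incomplete LU factorization \cite{lms}}\label{alg:ilu}
\begin{algorithmic}[1]
\FOR{$k=1\colon n$}
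\STATE $\lh_{kk}=1$
\FOR{$j=k\colon n$}
\STATE $u_{kj}=a_{kj}-\sum_{t<k}\lh_{kt}\uh_{tj}$ in precision $\zeta$
\STATE $\uh_{kj}=\store(u_{kj},1)$
\ENDFOR
\FOR{$i=k+1\colon n$}
\STATE $\ell_{ik}=\big(a_{ik}-\sum_{t<k}\lh_{it}\uh_{tk}\big)/\uh_{kk}$ in precision $\zeta$
\STATE $\lh_{ik}=\store(\ell_{ik},\uh_{kk})$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

The following is \cite[Theorem~2.1]{lms}, where $c$ is denoted by $c_\varepsilon$.

\begin{theorem}\label{thm:ilu}
In the setting of section~\ref{sec:model}, let Algorithm~\ref{alg:ilu} run to completion on $A\in\R^{n\times n}$, with its sums evaluated in any order. Let $c$ be the largest number of nonzeros in a row or column of $\Lh$ or $\Uh$, and assume that $c\zeta<1$. Then
\begin{equation}\label{eq:main}
A+E=\Lh\Uh,\qquad |E|\le(1+\gamma_c)\ea J+\gamma_c|\Lh||\Uh|.
\end{equation}
\end{theorem}

\begin{proof}
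Fix $(i,j)$ and put
\[
k=\min(i,j),\qquad q_t=\lh_{it}\uh_{tj},\qquad S=\sum_{t\le k}|q_t|=(|\Lh||\Uh|)_{ij}.
\]
Let $s$ be the computed sum of $a_{ij},-q_1,\dots,-q_{k-1}$. It takes at most $c-1$ additions, because row $i$ of $\Lh$ has at most $c-1$ off-diagonal nonzeros. Put $y=s$ if $i\le j$, and $y=\ell_{ij}\uh_{jj}$ if $i>j$. By \eqref{eq:model} and \eqref{eq:store},
\begin{equation}\label{eq:last}
y=s+\eta_0,\quad|\eta_0|\le\zeta|s|,\qquad\qquad q_k=y+e,\quad|e|\le\ea.
\end{equation}
If $\eta_1,\eta_2,\dots$ are the errors of the multiplications and additions that produce $s$, then $s=a_{ij}-\sum_{t<k}q_t+\sum_{r\ge1}\eta_r$, and so
\begin{equation}\label{eq:zero}
a_{ij}-\sum_{t\le k}q_t+e+\sum_{r\ge0}\eta_r=0.
\end{equation}
Set $M=S+\ea+\sum_{r\ge0}|\eta_r|$. By \eqref{eq:zero}, $|E_{ij}|=|e+\sum_r\eta_r|\le M-S$.

Any sum of some of the terms of \eqref{eq:zero} has modulus at most $M$: it is the negative of the sum of the other terms, and one of these two sums omits $a_{ij}$. The exact result of each addition is such a sum, made up of the terms gathered so far and the errors already committed on them. Hence each addition has an error of at most $\zeta M$. The errors of the multiplications and $\eta_0$ together contribute at most one more $\zeta M$, since by \eqref{eq:last}
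\begin{equation}\label{eq:rest}
\sum_{t<k}|q_t|+|s|\le\sum_{t<k}|q_t|+|q_k|+\ea+|\eta_0|\le M.
\end{equation}
Therefore
\begin{equation}\label{eq:self}
M\le S+\ea+c\zeta M,
\end{equation}
that is, $M\le(1+\gamma_c)(S+\ea)$. Subtracting $S$ gives $|E_{ij}|\le(1+\gamma_c)\ea+\gamma_cS$.
\end{proof}

\begin{remark}
The proof involves one position at a time. At that position, $\ea$ may be replaced by any bound on $|e|$, and $c$ by one plus the number of additions. This covers the index-dependent tolerances suggested in \cite[Remark~2.2]{lms}. Fused multiply--add operations are also covered, since they are additions in which the product has zero error.
\end{remark}

\begin{remark}
For $\ea=0$, Algorithm~\ref{alg:ilu} is ordinary LU factorization. The proof then gives the classical bound $|E|\le\gamma_n|\Lh||\Uh|$ for $n\zeta<1$ \cite[Theorem~9.3]{higham} directly from \eqref{eq:model}.
\end{remark}

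\subsection{Example}

To see both halves of the complement argument at work, take $k=3$ and evaluate $s$ as $a_{ij}-(q_1+q_2)$. Let $\eta_1,\eta_2$ be the errors in forming $-q_1,-q_2$, and let $\eta_3,\eta_4$ be those of the two additions. The first addition has exact result $-q_1-q_2+\eta_1+\eta_2$, which does not involve $a_{ij}$. The second does involve $a_{ij}$, but \eqref{eq:zero} turns its exact result into
\[
a_{ij}-q_1-q_2+\eta_1+\eta_2+\eta_3=q_3-e-\eta_0-\eta_4.
\]
Both results are thus at most $M$ in modulus. The error $\eta_4$ appears in its own bound, which is harmless because \eqref{eq:self} is solved only at the end.

\section{Threshold-based incomplete Cholesky factorization}\label{sec:ic}

For symmetric positive definite $A$, step $k$ of \cite[Algorithm~5.1]{lms} computes in precision $\zeta$
\begin{equation}\label{eq:ic}
\ell_{kk}=\Big(a_{kk}-\sum_{t<k}\lh_{kt}^{\,2}\Big)^{1/2},\qquad
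\ell_{ik}=\Big(a_{ik}-\sum_{t<k}\lh_{it}\lh_{kt}\Big)\Big/\lh_{kk}\quad(i>k).
\end{equation}
Off the diagonal it sets $\lh_{ik}=\store(\ell_{ik},\lh_{kk})$. On the diagonal it sets $\lh_{kk}=\fl_\tau(\ell_{kk})$, where $\tau$ is the largest storage unit roundoff with $(2\tau+\tau^2)\ell_{kk}^2\le\ea$, and $\lh_{kk}=\ell_{kk}$ if there is none. Thus $|\lh_{kk}^{\,2}-\ell_{kk}^2|\le\ea$.

The only new feature is the square root, which costs one more $\zeta M$. The result is \cite[Theorem~5.1]{lms}.

\begin{theorem}\label{thm:ic}
In the setting of section~\ref{sec:model}, let the factorization \eqref{eq:ic} run to completion on the symmetric positive definite matrix $A\in\R^{n\times n}$, with its sums evaluated in any order. Let $c$ be the largest number of nonzeros in a row of $\Lh$, and assume that $(c+1)\zeta<1$. Then
\[
A+E=\Lh\Lh^T,\qquad|E|\le(1+\gamma_{c+1})\ea J+\gamma_{c+1}|\Lh||\Lh|^T.
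\]
\end{theorem}

\begin{proof}
By symmetry, it suffices to consider a position $(i,k)$ with $i\ge k$. Put $q_t=\lh_{it}\lh_{kt}$, and let $y=\ell_{ik}\lh_{kk}$ if $i>k$ and $y=\ell_{kk}^2$ if $i=k$. Define $S$, $s$, $\eta_0=y-s$, $e=q_k-y$, and $M$ as in the proof of Theorem~\ref{thm:ilu}. Again $|e|\le\ea$ and \eqref{eq:zero} holds, so $|E_{ik}|\le M-S$ and each addition has an error of at most $\zeta M$. The number $m$ of additions is at most the number of off-diagonal nonzeros in row $k$ of $\Lh$.

The number $N=|q_k|+\ea+|\eta_0|$ bounds both $|s|$ and $|y|$. If $|\eta_0|\le\kappa\zeta N$ with $\kappa\ge1$, then the second inequality in \eqref{eq:rest} shows that the multiplications and $\eta_0$ contribute at most $\kappa\zeta M$. In that case
\[
M\le S+\ea+(m+\kappa)\zeta M,
\]
and the theorem follows as before provided that $m+\kappa\le c+1$.

For $i>k$ we have $m\le c$ and $|\eta_0|\le\zeta|s|$, so we take $\kappa=1$. For $i=k$, \eqref{eq:model} gives
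\[
|\eta_0|=|\sqrt y-\sqrt s|\,(\sqrt y+\sqrt s)\le\zeta\big(s+\sqrt{sy}\big).
\]
If $\lh_{kk}\ne0$, then $m\le c-1$ and we take $\kappa=2$. If $\lh_{kk}=0$, which can happen at the last step, then either $y=0$ or the entry was dropped with $\tau=1$, and in both cases $3y\le\ea$. Since $\zeta\le1/2$, we have $\sqrt s\le2\sqrt y$, whence $s+\sqrt{sy}\le3y+|\eta_0|\le N$. We then take $\kappa=1$, with $m\le c$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have reproved the backward error bounds of Lister, Mary, and Scott for adaptive precision incomplete LU and Cholesky factorizations, with their hypotheses and constants, from the standard model and the triangle inequality alone. Both terms of the bound \eqref{eq:main} come from solving the one inequality \eqref{eq:self}, in which $c$ counts at most $c-1$ additions and one further unit for all the multiplications and the division together.

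\begin{thebibliography}{11}

\bibitem{cms}
E.~Carson, Y.~Ma, and M.~Shao, \emph{A framework for trackable and modular rounding error analysis}, arXiv:2610.35420, 2026.

\bibitem{haip}
E.~Hallman and I.~C.~F. Ipsen, \emph{Precision-aware deterministic and probabilistic error bounds for floating point summation}, arXiv:2203.15928, 2022.

\bibitem{higham}
N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, Philadelphia, 2002.

\bibitem{kdg}
S.~V. Kulkarni, J.~W. Demmel, and L.~Grigori, \emph{Adaptive precision Cholesky with error guarantees}, arXiv:2611.19687, 2026.

\bibitem{laru}
M.~Lange and S.~M. Rump, \emph{Sharp estimates for perturbation errors in summations}, Math. Comp., 88 (2019), pp.~349--368.

\bibitem{lms}
A.~Lister, T.~Mary, and J.~Scott, \emph{Adaptive precision incomplete matrix factorization}, arXiv:2611.28235, 2026.

\bibitem{reid}
J.~K. Reid, \emph{A note on the stability of Gaussian elimination}, J. Inst. Math. Appl., 8 (1971), pp.~374--375.

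\bibitem{ruje}
S.~M. Rump and C.-P. Jeannerod, \emph{Improved backward error bounds for LU and Cholesky factorizations}, SIAM J. Matrix Anal. Appl., 35 (2014), pp.~684--698.

\bibitem{saad}
Y.~Saad, \emph{Iterative Methods for Sparse Linear Systems}, 2nd ed., SIAM, Philadelphia, 2003.

\bibitem{sctu}
J.~Scott and M.~T\r{u}ma, \emph{Backward error and scaling in level-based ILU($k$) and IC($k$) preconditioners}, arXiv:2611.30282, 2026.

\bibitem{wilk}
J.~H. Wilkinson, \emph{Error analysis of direct methods of matrix inversion}, J. Assoc. Comput. Mach., 8 (1961), pp.~281--330.

\end{thebibliography}

\end{document}
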